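\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\dif{\mathrm{d}}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\mN{\mathbb{N}}
\def\mI{\mathbb{I}}
\def\tE{\widetilde{\mathbb{E}}}
\def\tP{\widetilde{\mathbb{P}}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\<{\langle}
\def\>{\rangle}
\def\geq{\geqslant}
\def\leq{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[Exact rate of particle approximation]{The exact dimension-free rate of particle approximation for the probability flow ODE}
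\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it Keywords:} Probability flow ODE, particle approximation, effective sample size, soft covering}

\begin{abstract}
We study the mean distance between two probability flows started from the same noise, one driven by a target supported in a ball of radius $K$ and the other by $N$ samples of it. Put $\lambda=Kt/(1-t)$. X.~Zhang proved a dimension-free bound of order $N^{-1/2}\e^{\lambda^2/2}$. We determine the exact worst-case exponent. For $\lambda=\theta\sqrt{2\log N}$, Zhang's exponent is optimal if $\theta\leq1/2$, while for $1/2\leq\theta\leq1$ the rate is $N^{-(1-\theta)^2+o(1)}$. For each individual target we bound the error from above and below in terms of the effective sample size of the particles. For product targets this shows that the trajectories converge with exactly the soft-covering exponent of information theory. The main tool is a weighted estimate for the mean of the Gronwall factor. This factor can be as large as $\e^{\lambda^2/2}$, but its mean is $\e^{O(\lambda^{7/4})}$ for large $\lambda$, in every dimension. No higher moment has this property.
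\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}
A diffusion model turns Gaussian noise into a sample from a target distribution. Its deterministic version is the probability flow ODE \cite{SD21,ABE25}, which up to a change of variables is the heat flow transport of Kim and Milman \cite{KM12}. The drift is a ratio of two integrals against the target. When the target is known through data, or when the integrals are computed by Monte Carlo, they become sums over $N$ particles.

The resulting error has two sources. As the noise level decreases, the sums are dominated by fewer and fewer particles. In addition, the flow is unstable near the boundaries between modes, where it amplifies earlier errors. The purpose of this paper is to show that the second effect contributes nothing to the exponent of the mean error, and to compute that exponent.

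\subsection{Main results}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\rho_\sigma$ for the density of $N(0,\sigma^2\mI_d)$. Let $K>0$, and let $\mu_0$ be a probability measure on $\{x\in\mR^d:|x|\leq K\}$. For $t\in[0,1)$ consider
\begin{equation}\label{ODE}
\dot Y_t=\frac{\cD^{\mu_0}_t(Y_t)-Y_t}{1-t},\qquad
\cD^{\mu_0}_t(x):=\frac{\int y\,\rho_{1-t}(x-ty)\mu_0(\dif y)}{\int\rho_{1-t}(x-ty)\mu_0(\dif y)},\qquad Y_0\sim N(0,\mI_d).
\end{equation}
By \cite[Theorem 2.8]{Zh24}, there is a unique solution, and the law $\mu_t$ of $Y_t$ is that of $t\eta+(1-t)\xi$, where $\eta\sim\mu_0$ and $\xi\sim N(0,\mI_d)$ are independent. Let $\eta_1,\dots,\eta_N$ be i.i.d.\ with law $\mu_0$ and independent of $Y_0$. The particle approximation is
\begin{equation}\label{ODEN}
\dot Y^N_t=\frac{\sum_jw_j(t)\eta_j-Y^N_t}{1-t},\qquad
w_j(t):=\frac{\rho_{1-t}(Y^N_t-t\eta_j)}{\sum_i\rho_{1-t}(Y^N_t-t\eta_i)},\qquad Y^N_0=Y_0.
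\end{equation}
Set $\lambda_t:=Kt/(1-t)$. The dimension-free estimate of Zhang \cite[Theorem 1.3]{Zh24}, in its stronger form \cite[Theorem 3.2]{Zh24}, reads
\begin{equation}\label{Zhang}
\mE|Y_t-Y^N_t|\leq2Kt\,N^{-1/2}\e^{\lambda_t^2/2}.
\end{equation}
The best possible estimate of this kind is described by
$$
\cE_N(\lambda):=\sup\frac{\mE|Y_t-Y^N_t|}{Kt},
$$
where the supremum is over all $d,K,\mu_0,t$ with $\lambda_t=\lambda$. Our first result identifies its exponent. Throughout, $C$ denotes an absolute constant, which may change from line to line.

\begin{theorem}\label{Main1}
For all $d,N\in\mN$, $t\in[0,1)$ and $p\in[1,2]$,
\begin{equation}\label{Up}
\mE|Y_t-Y^N_t|\leq Kt\,N^{-(p-1)/p}\exp\Big(\frac{p-1}{2}\lambda_t^2+C(1+\lambda_t)^{7/4}\Big).
\end{equation}
Moreover, for every $\theta>0$, as $N\to\infty$,
\begin{equation}\label{Rate}
\cE_N\big(\theta\sqrt{2\log N}\big)=N^{-\alpha(\theta)+o(1)},\qquad
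\alpha(\theta):=\begin{cases}\frac12-\theta^2,&0<\theta\leq\frac12,\\(1-\theta)^2,&\frac12\leq\theta\leq1,\\0,&\theta\geq1.\end{cases}
\end{equation}
The rate is attained by the uniform law on the sphere $\{|x|=K\}$ whenever $d/\log N\to\infty$.
\end{theorem}

\begin{remark}
Estimate \eqref{Zhang} gives the exponent $\frac12-\theta^2$. By \eqref{Rate}, this is optimal if and only if $\theta\leq1/2$. For $1/\sqrt2\leq\theta<1$, the right side of \eqref{Zhang} is no better than the trivial bound $2Kt$, although the error still decays like a power of $N$.
\begin{center}\upshape
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\theta$&$0.5$&$0.6$&$0.7$&$0.8$&$0.9$\\\hline
decay exponent from \eqref{Zhang}&$0.25$&$0.14$&$0.01$&none&none\\\hline
exact exponent $\alpha(\theta)$&$0.25$&$0.16$&$0.09$&$0.04$&$0.01$\\\hline
\end{tabular}
\end{center}
\end{remark}

Theorem \ref{Main1} follows from a two-sided estimate which holds for each target. Define
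$$
Q_N(t):=\mE\Big[\Big(\sum_{j=1}^Nw_j(t)^2\Big)^{1/2}\Big]\in[N^{-1/2},1].
$$
The number $1/\sum_jw_j^2$ is the usual effective sample size \cite{KLW94}, and it is observed when one solves \eqref{ODEN}. Let $\mu^N_t$ be the law of $Y^N_t$ given the particles, and let $\cW_1$ be the Wasserstein distance of order one.

\begin{theorem}\label{Main2}
For all $d,N\in\mN$ and $t\in[0,1)$,
\begin{equation}\label{Two}
\frac{1-t}{30(1+\lambda_t)}\Big(Q_N(t)-\frac8{\sqrt N}\Big)\leq\mE\cW_1(\mu_t,\mu^N_t)\leq\mE|Y_t-Y^N_t|\leq Kt\,\e^{C(1+\lambda_t)^{7/4}}Q_N(t).
\end{equation}
\end{theorem}

Thus, if $0<\lambda_t=o((\log N)^{4/7})$ and $Q_N(t)\geq9N^{-1/2}$, the normalized error $\mE|Y_t-Y^N_t|/(Kt)$ equals $Q_N(t)N^{o(1)}$. In that case no other coupling of $\mu_t$ and $\mu_t^N$ has a better exponent than the one given by common noise. In Theorem \ref{Prod} we use \eqref{Two} to compute the exact exponent for product targets.

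The upper bounds rest on Theorem \ref{Key} below. Its unweighted case gives the following result.

\begin{theorem}\label{Main3}
Let $J_t:=(1-t)^{-1}\partial Y_t/\partial Y_0$. For all $d\in\mN$, $t\in[0,1)$ and real $k\geq1$,
$$
\mE\|J_t\|^k\leq\exp\Big(\frac{k-1}2\lambda_t^2+C(1+\lambda_t)^{7/4}\Big).
$$
For $d=1$ and $\mu_0=\frac12(\delta_K+\delta_{-K})$, one has $\mE\|J_t\|^k\geq\frac13\e^{-k/2}(1+\lambda_t)^{-2}\e^{(k-1)\lambda_t^2/2}$.
\end{theorem}

\begin{remark}
The first moment is the one needed for Theorem \ref{Main2}, and it is the last moment without a quadratic term in the exponent. We do not claim that the power $7/4$ is optimal. Because of this remainder, \eqref{Zhang} is preferable to the case $p=2$ of \eqref{Up}, and our results say nothing about the endpoint $t=1$. The general schedules $(\beta_t,\sigma_t)$ of \cite{Zh24} are time changes of $(t,1-t)$, so they are covered as well.
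\end{remark}

\subsection{Related works}
The closest earlier result is \eqref{Zhang}. It is proved by combining a variance bound with Gronwall's inequality for the global Lipschitz constant of the drift. Lipschitz bounds of size $\e^{c\lambda^2}$ for the flow itself are due to Mikulincer and Shenfeld \cite{MS23}. Stability with respect to the target is studied by Chewi, Pooladian and M.~S.~Zhang \cite{CPZ25} and by Chewi, Eichinger and Pooladian \cite{CEP26}. Their constants are exponential in the time integral of a uniform Hessian bound, which under a support assumption alone again gives $\e^{c\lambda^2}$. For SDE samplers, \cite{SP26} studies the large-sample limit of the rescaled difference between empirical and population paths.

Integrated moments of the posterior covariance replace uniform Hessian bounds in the work of Benton et al.\ \cite{BDDD24}; see Gao and Jiao \cite{GJ26} for recent developments. Such estimates control the mean of the \emph{logarithm} of the Gronwall factor, and hence its size on typical trajectories. An exact exponent in expectation is sensitive to events of probability $\e^{-c\lambda^2}$. It requires the mean of the factor itself, multiplied by the local sampling error.

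Biroli et al.\ \cite{BBBM24} and Hunt, Kamb and Ganguli \cite{HKG26} use random energy models to locate the time at which the empirical posterior collapses onto a training point. Their criterion compares $\log N$ with an entropy or a mutual information, and it agrees with the value $\theta=1$ in \eqref{Rate}. Our subject is the rate at which trajectories converge before that time.

In information theory, the approximation of $\mu_t$ by $\mu_t^N$ in total variation is called soft covering. Yagli and Cuff \cite{YC19} found its exact exponent for discrete memoryless channels, and Yassaee \cite{Ya19} gave one-shot bounds. Our evaluations of $Q_N$ follow the pattern of this literature. The new point is that the same exponent governs the trajectories of the ODE.

Two classical ideas motivate the proof of Theorem \ref{Key}. Along a trajectory the posterior solves a replicator equation, and Lemma \ref{Lyap} is a version of Fisher's fundamental theorem for such equations (see \cite{HS98}). Secondly, a smooth dynamical system without entropy has no exponential volume growth \cite{Yo87}. Neither result is used as such. We argue directly, by Gaussian smoothing, in order to obtain constants free of the dimension.

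\subsection{Organization}
Section 2 contains the estimates on the flow and the proof of Theorem \ref{Main3}. In Section 3 we prove Theorems \ref{Main2} and \ref{Main1}, and then treat product targets. Section 4 deals with Monte Carlo sampling from a given density.

\section{Proofs of the main estimates}

\subsection{Probability measure flows}
Let $B$ be the closed unit ball, $\gamma:=N(0,\mI_d)$, and let $\mu$ be the image of $\mu_0$ under $y\mapsto y/K$. We write $\nu(\phi)$ for $\int\phi\,\dif\nu$, and $y$ denotes the integration variable on $B$. For $r\geq0$ and $z\in\mR^d$, put
$$
L_r(z,y):=\e^{r\<z,y\>-r^2|y|^2/2},\qquad\ell_r(z):=\mu(L_r(z,\cdot)),\qquad\pi_{r,z}(\dif y):=\frac{L_r(z,y)}{\ell_r(z)}\mu(\dif y).
$$
If $\eta\sim\mu$ and $\xi\sim\gamma$ are independent, then $r\eta+\xi$ has law $\ell_r\gamma$, and $\pi_{r,z}$ is the law of $\eta$ given $r\eta+\xi=z$. Let $D_r(z)$ and $\Sigma_r(z)$ be the mean and covariance matrix of $\pi_{r,z}$. Then
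$$
|D_r|\leq1,\qquad\|\Sigma_r\|\leq\tr\Sigma_r\leq1,\qquad\nabla\log\ell_r=rD_r,\qquad\nabla D_r=r\Sigma_r.
$$
With $r=\lambda_t$ and $Z_r:=Y_t/(1-t)$, equation \eqref{ODE} and the description of $\mu_t$ become
\begin{equation}\label{Z}
\dot Z_r=D_r(Z_r),\qquad Z_r\sim\ell_r\gamma.
\end{equation}
This equation generates a flow of smooth diffeomorphisms. Its Gronwall factor between times $s\leq r$ is $\e^{A_{s,r}}$, where
$$
A_{s,r}:=\int_s^ru\|\Sigma_u(Z_u)\|\dif u\in[0,r^2/2].
$$

We first show that the posterior moves slowly along trajectories. Define
$$
\chi_{u,z}(y):=\<z+uD_u(z),y\>-u|y|^2,\qquad V_u(z):=\big(\Var_{\pi_{u,z}}\chi_{u,z}\big)^{1/2}.
$$

\begin{lemma}\label{Lyap}
Along every trajectory of \eqref{Z}, for $0\leq s\leq r$,
$$
\int_s^rV_u(Z_u)^2\dif u\leq|\<Z_r,D_r(Z_r)\>|+|\<Z_s,D_s(Z_s)\>|+r.
$$
\end{lemma}
\begin{proof}
Write $\pi,D,\chi,V$ for the above quantities at $(u,Z_u)$. Since $\frac{\dif}{\dif u}\log L_u(Z_u,y)=\chi(y)$, we have $\frac{\dif}{\dif u}\pi(\phi)=\Cov_\pi(\phi,\chi)$ for bounded $\phi$. Hence
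$$
\Theta_u:=\<Z_u,D\>+\tfrac u2|D|^2-u\,\pi(|y|^2)
$$
satisfies
$$
\dot\Theta_u=V^2+\tfrac32|D|^2-\pi(|y|^2)\geq V^2-1.
$$
Integrate, and use $-u\leq\Theta_u-\<Z_u,D\>\leq0$.
\end{proof}

\subsection{A smoothing inequality}
The flow increases the entropy of a random point $Z$ at rate $u\mE\tr\Sigma_u(Z)$. The next lemma will show that the entropy of a blurred copy of $Z$ grows more slowly, by about $u\mE\|\Sigma_u(Z)\|$, provided $V_u(Z)$ is of order one. The reason is that the set where $V_u$ is of order one is thin in the most unstable direction.

\begin{lemma}\label{Smooth}
Let $u,\eps>0$ satisfy $\delta:=u\eps\leq1$. Let $Z$ be any square integrable random vector, and let $G\sim\gamma$ be independent of $Z$. Set
$$
W:=Z+\eps G,\qquad\hat G:=\mE(G|W),\qquad\omega:=\delta+\frac{\eps+\|V_u(Z)\|_{L^2}}{u\delta}.
$$
Then
$$
\mE\|\Sigma_u(Z)\|\leq\mE\tr\Sigma_u(Z)-\delta^{-1}\mE\<\hat G,D_u(Z)\>+C\sqrt\omega.
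$$
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, let $\pi_\tau:=\pi_{u,Z+\tau\eps G}$, and let $\Gamma_\tau$ be its covariance matrix. Thus $\pi_0$ is a function of $Z$, and $\pi_1$ is a function of $W$. Put $g(y):=\<G,y\>$ and $U:=G-\hat G$. Constants $C_k$ depend only on $k$.

{\it (Step 1).} We collect some moment bounds. The measure $\pi_\tau$ is proportional to $\e^{(\tau-\tau')\delta g}\pi_{\tau'}$. By the Jensen and Cauchy--Schwarz inequalities, for $\phi\geq0$,
\begin{equation}\label{S1}
\pi_\tau(\phi)\leq\pi_{\tau'}(\phi\,\e^{|g|})\,\pi_{\tau'}(\e^{|g|})\leq\pi_{\tau'}(\phi^2)^{1/2}\,\pi_{\tau'}(\e^{2|g|}).
\end{equation}
Since $G$ is independent of $Z$ and $|y|\leq1$,
\begin{equation}\label{S2}
\mE\big(\pi_0(\e^{k|g|})\,\big|\,Z\big)\leq2\e^{k^2/2}.
\end{equation}
Taking $\tau'=0$ and $\phi=\e^{4|g|}$ in \eqref{S1} gives $\mE\pi_\tau(\e^{4|g|})\leq C$ for all $\tau$. Using \eqref{S1} once more, for any random function $\phi\geq0$ and any $\tau,\tau'$,
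\begin{equation}\label{S3}
\mE\pi_\tau(\phi)\leq C\big(\mE\pi_{\tau'}(\phi^2)\big)^{1/2}.
\end{equation}

Call a random vector $X$ \emph{tame} if $\mE\pi_\tau(|\<X,y\>|^k)\leq C_k$ for all $k\geq1$ and $\tau\in[0,1]$. By \eqref{S3}, it suffices to check one value of $\tau$. The vector $G$ is tame by \eqref{S2}. So is $\hat G$, by conditional Jensen at $\tau=1$, and therefore so is $U$. Any $X$ with $\mE|X|^k\leq C_k$ for all $k$ is also tame.

Let $X,X'$ be tame. Under $\pi_\tau$, the covariance of $\<X,y\>$ and $\<X',y\>$ is $\<X,\Gamma_\tau X'\>$. Its derivative in $\tau$ is $\delta$ times the joint third central moment of $\<X,y\>$, $\<X',y\>$ and $g$. H\"older's inequality gives
\begin{equation}\label{S4}
\|\<X,\Gamma_\tau X'\>\|_{L^k}\leq C_k,\qquad\|\<X,(\Gamma_\tau-\Gamma_{\tau'})X'\>\|_{L^k}\leq C_k\delta.
\end{equation}
Here $X$ may be any random unit vector. In particular $\mE|\Gamma_1X'|^k\leq C_k$, so $\Gamma_1X'$ is tame. For the same reason, the remainder
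$$
\cR:=D_u(W)-D_u(Z)-\delta\Gamma_1G=\delta\int_0^1(\Gamma_\tau-\Gamma_1)G\,\dif\tau
$$
satisfies
\begin{equation}\label{S5}
\|\cR\|_{L^2}+\|\<U,\cR\>\|_{L^2}\leq C\delta^2.
\end{equation}

{\it (Step 2).} We have $\mE\<G,D_u(Z)\>=0$ and $\mE\<U,D_u(W)\>=0$. Hence, by \eqref{S5} and \eqref{S4},
\begin{align*}
\delta^{-1}\mE\<\hat G,D_u(Z)\>&=\delta^{-1}\mE\<U,D_u(W)-D_u(Z)\>\leq\mE\<U,\Gamma_1G\>+C\delta\\
&=\mE\<G,\Gamma_1G\>-\mE\<\hat G,\Gamma_1\hat G\>+C\delta\\
&\leq\mE\tr\Gamma_0-\mE\<\hat G,\Gamma_1\hat G\>+C\delta.
\end{align*}
Since $\delta\leq\sqrt\delta\leq\sqrt\omega$, it remains to prove
\begin{equation}\label{S6}
\mE\<\hat G,\Gamma_1\hat G\>\geq\mE\|\Gamma_0\|-C\sqrt\omega.
\end{equation}

{\it (Step 3).} Let $v:=\Cov_{\pi_1}(y,\chi_{u,Z})\in\mR^d$. By \eqref{S1},
$$
|v|\leq2\pi_1\big(|\chi_{u,Z}-\pi_0(\chi_{u,Z})|\big)\leq2V_u(Z)\,\pi_0(\e^{2|g|}).
$$
So \eqref{S2} gives $\|v\|_{L^2}\leq C\|V_u(Z)\|_{L^2}$. On the other hand,
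$$
\chi_{u,W}(y)-\chi_{u,Z}(y)=\<\eps G+u\delta\Gamma_1G+u\cR,y\>.
$$
Taking the covariance with $y$ under $\pi_1$, we get
$$
u\delta\,\Gamma_1^2G=\Cov_{\pi_1}(y,\chi_{u,W})-(v+\eps\Gamma_1G+u\Gamma_1\cR).
$$
The first term on the right is a function of $W$. Apply the $L^2$-contraction $X\mapsto X-\mE(X|W)$ to both sides. With the bounds of Step 1, this yields
\begin{equation}\label{S7}
\|\Gamma_1^2U\|_{L^2}\leq\frac{C(\|V_u(Z)\|_{L^2}+\eps+u\delta^2)}{u\delta}=C\omega.
\end{equation}

{\it (Step 4).} Let $\kappa:=\|\Gamma_0\|$, and choose measurably a unit vector $\mathbf n=\mathbf n(Z)$ with $\Gamma_0\mathbf n=\kappa\mathbf n$. Then $\zeta:=\<\mathbf n,G\>$ is standard normal and independent of $Z$. On $\{\kappa>\sqrt\omega\}$ set
$$
X:=\zeta\mathbf n,\qquad X':=\sqrt\omega\,\kappa^{-1}\zeta\mathbf n,
$$
and elsewhere set $X=X'=0$. Both vectors have norm at most $|\zeta|$, so they are tame, and $\Gamma_0X'=\sqrt\omega X$. By \eqref{S7} and \eqref{S4},
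$$
\sqrt\omega\,|\mE\<X,\Gamma_1U\>|\leq|\mE\<X',\Gamma_1^2U\>|+|\mE\<X',(\Gamma_0-\Gamma_1)\Gamma_1U\>|\leq C\omega.
$$
Since $\Gamma_1$ is positive semidefinite and $\hat G=G-U$, it follows that
\begin{align*}
\mE\<\hat G,\Gamma_1\hat G\>&\geq2\mE\<X,\Gamma_1\hat G\>-\mE\<X,\Gamma_1X\>\\
&\geq2\mE\<X,\Gamma_0G\>-\mE\<X,\Gamma_0X\>-C\sqrt\omega
=\mE\big(\kappa\mathbf 1_{\kappa>\sqrt\omega}\big)-C\sqrt\omega,
\end{align*}
where \eqref{S4} was used to replace $\Gamma_1$ by $\Gamma_0$. This implies \eqref{S6}.
\end{proof}

\subsection{The mean of the Gronwall factor}
We now prove the central estimate. The weight $\e^\psi/\ell_s$ will later be the sampling error of the drift.

\begin{theorem}\label{Key}
Let $\Lambda\geq1$ and $0\leq s\leq r\leq\Lambda$. For every convex $\Lambda$-Lipschitz function $\psi:\mR^d\to\mR$,
\begin{equation}\label{K0}
\mE\bigg[\frac{\e^{\psi(Z_s)}}{\ell_s(Z_s)}\,\e^{A_{s,r}}\bigg]\leq\e^{C\Lambda^{7/4}}\int\e^{\psi(\sqrt{1+\Lambda^{-3}}\,z)}\gamma(\dif z).
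\end{equation}
\end{theorem}
\begin{proof}
Let $M$ be the left side of \eqref{K0}, and regard $A:=A_{s,r}$ as a function of $Z_s$. Define a probability measure by
$$
\dif\tP:=\frac{\e^{\psi(Z_s)+A}}{M\ell_s(Z_s)}\dif\mP.
$$
For $u\in[s,r]$, let $\nu_u$ be the law of $Z_u$ under $\tP$. By \eqref{Z}, $\nu_s=M^{-1}\e^{\psi+A}\gamma$. In particular, $\nu_s$ has all moments and finite differential entropy, and
\begin{equation}\label{K1}
\log M=\tE\psi(Z_s)+\tE A-\cH(\nu_s|\gamma),
\end{equation}
where $\cH$ is relative entropy. We shall use the entropy inequality $\nu(\phi)\leq\cH(\nu|\nu')+\log\nu'(\e^\phi)$.

{\it (Step 1).} We claim that
\begin{equation}\label{K2}
\sup_{u\in[s,r]}\tE|\<Z_u,D_u(Z_u)\>|\leq9\Lambda,\qquad\int_s^r\tE V_u(Z_u)^2\dif u\leq19\Lambda.
\end{equation}
By Jensen's inequality, $\log M\geq\gamma(\psi)$ and $\gamma(\log\ell_s)\geq-\Lambda^2/2$. The function $2\psi-\log\ell_s$ is $3\Lambda$-Lipschitz. Gaussian concentration, in the form $\log\gamma(\e^\phi)\leq\gamma(\phi)+\frac12\operatorname{Lip}(\phi)^2$, gives
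$$
\cH(\tP|\mP)\leq\log\mE\Big(\frac{\dif\tP}{\dif\mP}\Big)^2\leq\Lambda^2+\log\gamma(\e^{2\psi-\log\ell_s})-2\gamma(\psi)\leq6\Lambda^2.
$$
Next, $\<z,D_u(z)\>$ is the conditional mean of $\<u\eta+\xi,\eta\>$ given $u\eta+\xi=z$. Therefore
$$
\mE\,\e^{\Lambda|\<Z_u,D_u(Z_u)\>|}\leq\mE\,\e^{\Lambda|\<u\eta+\xi,\eta\>|}\leq2\e^{3\Lambda^2/2}.
$$
The entropy inequality gives the first bound in \eqref{K2}. The second follows from Lemma \ref{Lyap}.

{\it (Step 2).} Put $\eps:=\Lambda^{-3/2}$. Let $G\sim\gamma$ be independent of the trajectory under $\tP$, and let $\bar\nu_u$ be the density of $W_u:=Z_u+\eps G$. With $\bar\gamma:=N(0,(1+\eps^2)\mI_d)$, define
$$
F(u):=\cH(\nu_u|\gamma)-\cH(\bar\nu_u|\bar\gamma).
$$
By the data processing inequality, $F\geq0$. If $h$ denotes differential entropy under $\tP$, then
$$
F(u)=h(W_u)-h(Z_u)+\frac{\eps^2}{2(1+\eps^2)}\tE|Z_u|^2+\text{a constant independent of }u.
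$$
Liouville's formula gives $\frac{\dif}{\dif u}h(Z_u)=u\tE\tr\Sigma_u(Z_u)$.

The density $\bar\nu_u(w)=\tE\rho_\eps(w-Z_u)$ is bounded. By Jensen's inequality, $|\log\bar\nu_u|$ has at most quadratic growth, uniformly in $u$. Since also $|Z_u-Z_s|\leq\Lambda$, we may differentiate $h(W_u)$ under the integral sign. Set $\hat G_u:=\tE(G|W_u)=-\eps\nabla\log\bar\nu_u(W_u)$. Gaussian integration by parts gives
\begin{align*}
\frac{\dif}{\dif u}h(W_u)&=-\eps^{-1}\tE\big[\<G,D_u(Z_u)\>\log\bar\nu_u(W_u)\big]\\
&=-\tE\<\nabla\log\bar\nu_u(W_u),D_u(Z_u)\>=\eps^{-1}\tE\<\hat G_u,D_u(Z_u)\>.
\end{align*}
Thus
$$
F'(u)=\eps^{-1}\tE\<\hat G_u,D_u(Z_u)\>-u\tE\tr\Sigma_u(Z_u)+\frac{\eps^2}{1+\eps^2}\tE\<Z_u,D_u(Z_u)\>.
$$
The last term is at most $9$ by \eqref{K2}. To the other two we apply Lemma \ref{Smooth} under $\tP$, noting that $\delta=u\eps\leq1$ and $u/\delta=\eps^{-1}$. With $v_u:=(\tE V_u(Z_u)^2)^{1/2}$, we have
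$$
u^2\omega=u^3\eps+1+v_u/\eps\leq\Lambda^{3/2}(2+v_u).
$$
Consequently,
$$
F'(u)\leq-u\tE\|\Sigma_u(Z_u)\|+C\Lambda^{3/4}(1+v_u^2).
$$
Integrating over $[s,r]$, and using \eqref{K2} and $F(r)\geq0$, we obtain
\begin{equation}\label{K3}
\tE A\leq\cH(\nu_s|\gamma)-\cH(\bar\nu_s|\bar\gamma)+C\Lambda^{7/4}.
\end{equation}

{\it (Step 3).} By the convexity of $\psi$ and the entropy inequality,
$$
\tE\psi(Z_s)\leq\tE\psi(W_s)\leq\cH(\bar\nu_s|\bar\gamma)+\log\bar\gamma(\e^\psi).
$$
Insert this and \eqref{K3} into \eqref{K1}. Both relative entropies cancel, and we are left with $\log M\leq\log\bar\gamma(\e^\psi)+C\Lambda^{7/4}$. This is \eqref{K0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main3}]
Let $r=\lambda_t$ and $\Lambda=1+r$. Since $J_t=\partial Z_r/\partial Z_0$ and $\nabla D_u=u\Sigma_u$,
$$
\|J_t\|^k\leq\e^{kA_{0,r}}\leq\e^{(k-1)r^2/2}\e^{A_{0,r}}.
$$
Theorem \ref{Key} with $s=0$ and $\psi=0$ gives the upper bound.

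For the two-point target, $\dot Z_u=\tanh(uZ_u)$, so $|Z_u|\leq\e^{u^2/2}|Z_0|$. The event $\{|Z_0|\leq\Lambda^{-2}\e^{-r^2/2}\}$ has probability at least $\frac13\Lambda^{-2}\e^{-r^2/2}$. On it, $|uZ_u|\leq\Lambda^{-1}$ for $u\leq r$, and
$$
\log J_t=\int_0^ru\big(1-\tanh^2(uZ_u)\big)\dif u\geq\frac{r^2-1}2.
$$
This gives the lower bound.
\end{proof}

\section{Application to diffusion generative models}

\subsection{Two-sided estimates}
We keep the rescaled variables of Section 2. With Section 4 in mind, we allow weighted particles. Suppose that $\mu=\varpi\,\mathfrak m$, where $\mathfrak m$ is a probability measure on $B$ and $\varpi\geq0$. Let $y_1,\dots,y_N$ be i.i.d.\ with law $\mathfrak m$ and independent of $Z_0$, and put
$$
\mu^N:=\frac1N\sum_{j=1}^N\varpi_j\delta_{y_j},\qquad\varpi_j:=\varpi(y_j).
$$
Define $\ell^N,\pi^N,D^N,\Sigma^N$ with $\mu^N$ in place of $\mu$. If $\mu^N=0$, we set $\pi^N_{r,z}:=\delta_0$. Let $\dot Z^N_r=D^N_r(Z^N_r)$ and $Z^N_0=Z_0$. Finally, put
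$$
q_r(z):=\frac1N\mE\Big[\Big(\sum_{j=1}^N\varpi_j^2L_r(z,y_j)^2\Big)^{1/2}\Big],\qquad Q(r):=\gamma(q_r).
$$

Equation \eqref{ODEN} corresponds to $\varpi\equiv1$ and $y_j=\eta_j/K$. In that case, given the particles, $Z^N_r$ has law $\ell^N_r\gamma$. Also $w_j(t)=L_r(Z^N_r,y_j)/(N\ell^N_r(Z^N_r))$ for $r=\lambda_t$. Hence
\begin{equation}\label{Dict}
Q_N(t)=Q(\lambda_t),\qquad Y_t-Y^N_t=(1-t)(Z_{\lambda_t}-Z^N_{\lambda_t}).
\end{equation}

\begin{lemma}\label{Lq}
The function $\log q_r$ is convex and $r$-Lipschitz, and $Q$ is nondecreasing. For $c\in[1,2]$,
\begin{equation}\label{Q1}
Q(cr)\leq\int q_r(cz)\gamma(\dif z)\leq\e^{4(c-1)r^2}Q(r).
\end{equation}
For $p\in[1,2]$,
\begin{equation}\label{Q2}
Q(r)\leq N^{\frac1p-1}\int\mathfrak m\big(\varpi^pL_r(z,\cdot)^p\big)^{1/p}\gamma(\dif z)\leq N^{\frac1p-1}\|\varpi\|_{L^p(\mathfrak m)}\e^{(p-1)r^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
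Note that $0<q_r\leq\ell_r$. Each $\log L_r(\cdot,y)$ is affine and $r$-Lipschitz. Since log-convexity is preserved by sums, positive powers and expectations, the first assertion follows.

For $c\in[0,1]$, we have $L_{cr}(z,y)=\int L_r(cz+\sqrt{1-c^2}\,x,y)\gamma(\dif x)$. The convexity of the Euclidean norm of $\mR^N$ then gives $Q(cr)\leq Q(r)$. In particular,
$$
Q(r)\geq Q(0)=N^{-1}\mE\Big[\Big(\sum_j\varpi_j^2\Big)^{1/2}\Big].
$$

For $c\geq1$, we have $L_{cr}(z,y)\leq L_r(cz,y)$, which is the first inequality in \eqref{Q1}. The function $I(c):=\int q_r(cz)\gamma(\dif z)$ is log-convex. Since $\int L_r(2z,y)^2\gamma(\dif z)\leq\e^{7r^2}$, Jensen's inequality gives $I(2)\leq\e^{4r^2}Q(0)\leq\e^{4r^2}I(1)$. Interpolation between $c=1$ and $c=2$ completes the proof of \eqref{Q1}.

For \eqref{Q2}, bound the $\ell^2$-norm on $\mR^N$ by the $\ell^p$-norm. Then use Jensen's inequality twice, together with $\int L_r(z,y)^p\gamma(\dif z)\leq\e^{p(p-1)r^2/2}$.
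\end{proof}

\begin{lemma}\label{Drift}
For all $r\geq0$ and $z\in\mR^d$,
$$
\mE|D^N_r(z)-D_r(z)|\leq\frac{4q_r(z)}{\ell_r(z)},\qquad\mE\|\Sigma^N_r(z)-\Sigma_r(z)\|\leq\frac{12q_r(z)}{\ell_r(z)}.
$$
\end{lemma}
\begin{proof}
We omit $r$ and $z$ from the notation. Let $\phi$ map $B$ into the unit ball of a Euclidean space. Symmetrization with independent random signs $\epsilon_j$ gives
$$
\mE|(\mu^N-\mu)(L\phi)|\leq\frac2N\mE\Big|\sum_j\epsilon_j\varpi_jL(y_j)\phi(y_j)\Big|\leq2q.
$$
Moreover, even when $\mu^N=0$,
$$
\ell\,\big(\pi^N(\phi)-\pi(\phi)\big)=(\mu^N-\mu)(L\phi)-\pi^N(\phi)\,(\mu^N-\mu)(L).
$$
Thus $\mE|\pi^N(\phi)-\pi(\phi)|\leq4q/\ell$. Take $\phi=y$, and then $\phi=y\otimes y$ with the Hilbert--Schmidt norm. It remains to note that $\|D^N\otimes D^N-D\otimes D\|\leq2|D^N-D|$.
\end{proof}

\begin{theorem}\label{Upper}
For all $r\geq0$, we have $\mE|Z_r-Z^N_r|\leq r\,\e^{C(1+r)^{7/4}}Q(r)$.
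\end{theorem}
\begin{proof}
Put $\Lambda:=1+r$, $\Delta_u:=|Z_u-Z^N_u|$, and
$$
S:=\int_0^rs\|\Sigma^N_s(Z_s)-\Sigma_s(Z_s)\|\dif s,\qquad T:=\int_0^r|D^N_s(Z_s)-D_s(Z_s)|\,\e^{A_{s,r}}\dif s.
$$
We have $\pi^N_{u,z'}\leq\e^{2u|z-z'|}\pi^N_{u,z}$. A variance is the least mean square deviation from a constant, so $\|\Sigma^N_u(z')\|\leq\e^{2u|z-z'|}\|\Sigma^N_u(z)\|$. Therefore, for almost every $u\leq r$,
$$
\dot\Delta_u\leq|D^N_u(Z_u)-D_u(Z_u)|+u\,\e^{2u\Delta_u}\|\Sigma^N_u(Z_u)\|\Delta_u.
$$
As long as $\Delta_u\leq\Lambda^{-3}$, we have $\e^{2u\Delta_u}\leq1+7\Lambda^{-2}$. The coefficient of $\Delta_u$ is then at most
$$
u\|\Sigma_u(Z_u)\|+u\|\Sigma^N_u(Z_u)-\Sigma_u(Z_u)\|+7u\Lambda^{-2}.
$$
By Gronwall's inequality, $\Delta_u\leq\e^{S+4}T$ up to the first time that $\Delta$ reaches $\Lambda^{-3}$.

On the event $\{S\leq1,\ \e^5T<\Lambda^{-3}\}$, this level is not reached on $[0,r]$, and $\Delta_r\leq\e^5T$. Off this event we use $\Delta_r\leq2\Lambda$. In both cases,
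$$
\Delta_r\leq2\Lambda S+2\e^5\Lambda^4T.
$$
The trajectory $Z$ is independent of the particles. Conditioning on it and using Lemma \ref{Drift}, we get
$$
\mE\Delta_r\leq C\Lambda^4\int_0^r\mE\bigg[\frac{q_s(Z_s)}{\ell_s(Z_s)}\e^{A_{s,r}}\bigg]\dif s.
$$
By Lemma \ref{Lq}, Theorem \ref{Key} applies with $\psi=\log q_s$. Together with \eqref{Q1} for $c=\sqrt{1+\Lambda^{-3}}$, it bounds the integrand by $\e^{C\Lambda^{7/4}+2}Q(s)$. Since $Q(s)\leq Q(r)$, the result follows.
\end{proof}

In the rest of this section, $\varpi\equiv1$.

\begin{proof}[Proof of Theorem \ref{Main2}]
Let $r=\lambda_t$ and $\Lambda=1+r$. The last inequality in \eqref{Two} follows from Theorem \ref{Upper} and \eqref{Dict}, because $(1-t)r=Kt$. The middle one holds because, given the particles, $(Y_t,Y^N_t)$ is a coupling of $\mu_t$ and $\mu^N_t$.

For the first inequality, put $c:=\sqrt{1+\Lambda^{-2}}$ and $s:=r/c$. The Markov kernel $z\mapsto\mathrm{Law}((z+G/\Lambda)/c)$, where $G\sim\gamma$, sends $\ell_r\gamma$ to $\ell_s\gamma$ and $\ell^N_r\gamma$ to $\ell^N_s\gamma$. By Pinsker's inequality, its densities from two points $z,z'$ are at $L^1$-distance at most $\Lambda|z-z'|$. Hence
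$$
\gamma(|\ell^N_s-\ell_s|)\leq\Lambda\,\cW_1(\ell_r\gamma,\ell^N_r\gamma)=\frac{\Lambda}{1-t}\cW_1(\mu_t,\mu^N_t).
$$
For fixed $z$, the variables $X_j:=L_s(z,y_j)-\ell_s(z)$ are independent and centered. By symmetrization, Khintchine's inequality and the triangle inequality in $\mR^N$,
$$
\mE|\ell^N_s(z)-\ell_s(z)|\geq\frac1{2N}\mE\Big|\sum_j\epsilon_jX_j\Big|\geq\frac1{4N}\mE\Big[\Big(\sum_jX_j^2\Big)^{1/2}\Big]\geq\frac14\Big(q_s(z)-\frac{\ell_s(z)}{\sqrt N}\Big).
$$
Integrate against $\gamma$. Since $4(c-1)s^2\leq2$, estimate \eqref{Q1} gives
$$
Q(r)\leq\e^2Q(s)\leq\frac{4\e^2\Lambda}{1-t}\mE\cW_1(\mu_t,\mu^N_t)+\frac{\e^2}{\sqrt N}.
$$
As $4\e^2<30$, the proof is finished.
\end{proof}

\subsection{The worst-case exponent}
To bound $q_r$ from below, we count the particles in a set where $L_r$ is large. Suppose that $L_r(z,\cdot)\geq l_0$ on a set $E\subset B$ with $N\mu(E)\geq n_0>0$. Then
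\begin{equation}\label{Count}
q_r(z)\geq\frac{l_0}{2N}\min(n_0,\sqrt{n_0}).
\end{equation}
Indeed, the number $n$ of particles in $E$ is binomial, and $q_r(z)\geq l_0N^{-1}\mE\sqrt n$. H\"older's inequality gives
$$
\mE\sqrt n\geq\frac{(\mE n)^{3/2}}{(\mE n^2)^{1/2}}\geq\frac{\mE n}{\sqrt{1+\mE n}}\geq\frac12\min(n_0,\sqrt{n_0}).
$$

\begin{proof}[Proof of Theorem \ref{Main1}]
Estimate \eqref{Up} follows from Theorem \ref{Main2} and \eqref{Q2}. Put $a:=\sqrt{2\log N}$ and $r:=\theta a$. Then \eqref{Up} says that
$$
\cE_N(r)\leq N^{\frac1p-1+(p-1)\theta^2+o(1)}.
$$
In the three ranges of \eqref{Rate}, take $p=2$, $p=1/\theta$ and $p=1$, respectively. This gives $\cE_N(r)\leq N^{-\alpha(\theta)+o(1)}$.

For the lower bound, let $\mu$ be uniform on the unit sphere, with $d/\log N\to\infty$. Suppose first that $\theta\leq1$, and put $b:=\min(2r,a)$. Under $\mu$, a coordinate of $\sqrt d\,y$ has density $c_d(1-x^2/d)^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. For $x^2\leq d/2$, this is at least $c_d\exp(-\frac{x^2}2-\frac{x^4}{2d})$. Let $E_z:=\{y:|y|=1,\ \<z,y\>\geq b\}$. Integrating the density over $[b,b+1]$, we obtain
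$$
\mu(E_z)\geq\e^{-b^2/2}N^{-o(1)},\quad\text{uniformly for }|z|\geq\sqrt d.
$$
On $E_z$ we have $L_r(z,\cdot)\geq\e^{rb-r^2/2}$. Moreover, $N\e^{-b^2/2}\geq1$ and $\gamma(|z|\geq\sqrt d)\to1/2$. Hence \eqref{Count} gives
$$
Q(r)\geq N^{-1/2-o(1)}\e^{rb-r^2/2-b^2/4}=N^{-\alpha(\theta)-o(1)}.
$$
For $\theta>1$ the final bound still holds, because $Q(r)\geq Q(a)$. In all cases $\alpha(\theta)<1/2$, so the term $8/\sqrt N$ in \eqref{Two} is negligible. For large $N$ we conclude that
$$
\frac{\mE|Y_t-Y^N_t|}{Kt}\geq\frac{Q(r)}{60\,r(1+r)}\geq N^{-\alpha(\theta)-o(1)}.
$$
This proves \eqref{Rate}.
\end{proof}

\subsection{Product targets}
Let $m$ be a probability measure on $[-1,1]$ which is not a point mass. Fix $t\in(0,1)$, and put $\beta:=t/(1-t)$ and $\gamma_1:=N(0,1)$. For $z,x\in\mR$ define
$$
l(z,x):=\e^{\beta zx-\beta^2x^2/2},\qquad M_p(z):=\int l(z,x)^pm(\dif x),\qquad\cS_p:=\gamma_1(M_p^{1/p}).
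$$

\begin{theorem}\label{Prod}
Let $\mu_0=m^{\otimes d}$ and $N=\lceil\e^{Rd}\rceil$, where $R>0$. Then
$$
\lim_{d\to\infty}-\frac1d\log\mE|Y_t-Y^N_t|=\max_{1\leq p\leq2}\Big[\frac{p-1}pR-\log\cS_p\Big]=:\alpha_m(R,t).
$$
\end{theorem}
\begin{proof}
Take $K=\sqrt d$ and $r=\lambda_t=\beta\sqrt d$. Then $(1+r)^{7/4}=o(d)$, and
$$
L_r(z,x/K)=\mathbf L(z,x):=\prod_{i=1}^dl(z_i,x_i).
$$
By Jensen's inequality, $\cS_p\geq1$ and $\cS_2>1$. So $\alpha_m(R,t)<R/2$, and by Theorem \ref{Main2} it suffices to prove $Q(r)=\e^{-d\alpha_m(R,t)+o(d)}$. The upper bound follows from the first inequality in \eqref{Q2}, which reads $Q(r)\leq N^{1/p-1}\cS_p^d$.

For the lower bound, introduce
$$
P_p(\dif z,\dif x):=\frac{M_p(z)^{1/p}}{\cS_p}\gamma_1(\dif z)\,\frac{l(z,x)^p}{M_p(z)}m(\dif x),\qquad j_p:=\int\log\frac{l^p}{M_p}\dif P_p.
$$
The function $p\mapsto j_p$ is continuous. Choose $p=1$ if $R\leq j_1$. Otherwise choose $p=2$ if $R\geq j_2$, and in the remaining case choose $p\in(1,2)$ with $j_p=R$. In each case,
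\begin{equation}\label{P1}
\min\big(R-j_p,(R-j_p)/2\big)=(R-j_p)/p.
\end{equation}
Put $\mathbf M(z):=\prod_iM_p(z_i)$ and
$$
E_z:=\Big\{x\in[-1,1]^d:\Big|\log\frac{\mathbf L(z,x)^p}{\mathbf M(z)}-d\,j_p\Big|\leq d^{2/3}\Big\}.
$$
Under $P_p^{\otimes d}$, the event $\{x\in E_z\}$ has probability tending to one, by Chebyshev's inequality. Let $\mathcal Z$ be the set of $z$ with $\int_{E_z}\mathbf L(z,x)^p\mu_0(\dif x)\geq\mathbf M(z)/2$. Then $\int_{\mathcal Z}\mathbf M^{1/p}\dif\gamma\geq\cS_p^d/2$ for large $d$. For $z\in\mathcal Z$,
$$
\mu_0(E_z)\geq\tfrac12\e^{-dj_p-d^{2/3}},\qquad\mathbf L(z,\cdot)\geq\mathbf M(z)^{1/p}\e^{dj_p/p-d^{2/3}}\ \text{ on }E_z.
$$
By \eqref{Count} and \eqref{P1}, we get $q_r(z)\geq\mathbf M(z)^{1/p}\e^{-(1-1/p)Rd-o(d)}$, uniformly on $\mathcal Z$. Integration gives
$$
Q(r)\geq\cS_p^d\,\e^{-(1-1/p)Rd-o(d)}\geq\e^{-d\alpha_m(R,t)-o(d)},
$$
as required.
\end{proof}

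\begin{remark}
For $p>1$, the number $\frac p{p-1}\log\cS_p$ is Sibson's mutual information of order $p$ for the channel $x\mapsto tx+(1-t)\xi$ with input law $m$. Hence $\alpha_m(R,t)$ is given by the same formula as the soft-covering exponent in \cite[Theorem 1]{YC19}.
\end{remark}

\section{Application to sampling from a known distribution}

Let $\mathfrak m_0$ be a probability measure on $\{|x|\leq K\}$ which is easy to simulate, for instance the uniform law. Suppose that $\mu_0\propto f\,\mathfrak m_0$, where $f\geq0$ and $0<\mathfrak m_0(f)<\infty$. Draw i.i.d.\ points $\xi_1,\dots,\xi_N$ from $\mathfrak m_0$, independently of $Y_0$. The Monte Carlo sampler of \cite[Section 4]{Zh24} is
$$
\dot Y^{f,N}_t=\frac1{1-t}\bigg[\frac{\sum_j\xi_jf(\xi_j)\rho_{1-t}(Y^{f,N}_t-t\xi_j)}{\sum_jf(\xi_j)\rho_{1-t}(Y^{f,N}_t-t\xi_j)}-Y^{f,N}_t\bigg],\qquad Y^{f,N}_0=Y_0,
$$
with the convention $0/0=0$. For uniform $\mathfrak m_0$ and bounded $f$, \cite[Theorem 4.2]{Zh24} gives an error of order $N^{-1/2}\e^{\lambda_t^2/2}$. The improvement of Theorem \ref{Main1} carries over, and boundedness is not needed.

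\begin{theorem}
If $f\in L^p(\mathfrak m_0)$ for some $p\in[1,2]$, then for all $d,N\in\mN$ and $t\in[0,1)$,
$$
\mE|Y_t-Y^{f,N}_t|\leq Kt\,\frac{\|f\|_{L^p(\mathfrak m_0)}}{\|f\|_{L^1(\mathfrak m_0)}}\,N^{-(p-1)/p}\exp\Big(\frac{p-1}2\lambda_t^2+C(1+\lambda_t)^{7/4}\Big).
$$
\end{theorem}
\begin{proof}
In the setting of Section 3.1, take $y_j=\xi_j/K$ and $\varpi(y)=f(Ky)/\mathfrak m_0(f)$. Then $Y^{f,N}_t=(1-t)Z^N_{\lambda_t}$. The estimate follows from Theorem \ref{Upper} and \eqref{Q2}.
\end{proof}

\begin{remark}
The dimension enters only through the ratio of the two norms of $f$. This ratio measures the mismatch between $\mathfrak m_0$ and $\mu_0$, and it can be large in high dimension.
\end{remark}

\end{document}
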